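\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}

\title{Integer programs with locally totally unimodular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an integer program (IP) with $n$ variables, at most $r$ nonzeros per row, and all subdeterminants at most $\Delta\ge2$ in absolute value can be solved in time $(n\Delta)^{O(\sqrt{nr\log\Delta\log n})}$, up to a polynomial factor. For fixed $\Delta$, this is $2^{\tilde O(\sqrt n)}$ when $r$ is constant, and it is subexponential as long as $r=o(n/\log^3n)$. The columns may be dense. For set packing, covering, partitioning and satisfiability problems with bounded subdeterminants, we obtain time $2^{\tilde O(n^{3/4})}$ with no sparsity assumption.

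Both results come from a local-to-global theorem for total unimodularity. Suppose that all subdeterminants of order at most $s$ of a matrix with $n$ columns are $0$ or $\pm1$. We prove that the matrix is totally unimodular, or has a separation whose order is at most $O((\log n)/s)$ times the number of columns on its smaller side. Binary programs with such a matrix and polynomially many constraints can therefore be solved in time $2^{O((n/s)\log^2n)}$, up to a polynomial factor, however large their other subdeterminants are. Under the Exponential Time Hypothesis, this exponent is optimal up to the factor $\log^2n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fastest known algorithm for general integer programs (IPs) with $n$ variables, due to Reis \& Rothvoss~\cite{RR}, takes time $(\log n)^{O(n)}$. Single-exponential time suffices for sparse matrices with small entries~\cite{GSMZ}. Under the Exponential Time Hypothesis (ETH), time $2^{o(n)}$ is impossible even with binary variables and two nonzeros per row~\cite{IPZ}. It is natural to ask which features of the coefficient matrix are responsible for this.

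A prominent candidate is the size of the subdeterminants. Consider
\begin{equation}\label{eq:IP}
\max\{p^\intercal x: Mx\le b,\ x\in\Z^n\},\tag{IP}
\end{equation}
where all data are integer and $M\in\Z^{m\times n}$ is \emph{totally $\Delta$-modular}, meaning that no square submatrix has a determinant larger than $\Delta$ in absolute value. For $\Delta=1$ the matrix is totally unimodular (TU) and linear programming solves \eqref{eq:IP}. A well-known conjecture predicts a polynomial-time algorithm for every fixed $\Delta$. Artmann, Weismantel \& Zenklusen~\cite{AWZ} proved it for $\Delta=2$.

For larger $\Delta$, the main positive results concern matrices that are described by a graph. Fiorini, Joret, Weltge \& Yuditsky~\cite{FJWY} settled the case of two nonzeros per row or per column; see \cite{CGKMW,McF} for related width parameters. Aprile, Fiorini, Joret, Kober, Seweryn, Weltge \& Yuditsky~\cite{Aprile} settled the case of a transposed network matrix with a constant number of extra rows and columns, and Kober~\cite{Kober} treated matrices with two nonzeros in most rows. Fiorini et al.~\cite{FGH} verified the conjecture for the standard formulations of several combinatorial problems. They name covering problems with three nonzeros per row, $3$-SAT and facility location as open cases. To our knowledge, no $2^{o(n)}$-time algorithm has been published even for $\Delta=3$ and three nonzeros per row.

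Aprile et al.\ close their paper by proposing a systematic treatment of separations of small order, as a way to go beyond matrices that are close to a single TU matrix. This raises a structural question. How far can a totally $\Delta$-modular matrix be reduced to TU pieces by removing a few columns and cutting along separations? We answer it for matrices whose rows are not too dense, allowing the number of removed columns and the orders of the separations to be sublinear in $n$.

\subsection{Main contribution}

Throughout, logarithms are binary, $n\ge2$ and $\Delta\ge2$. All algorithms are deterministic, and running times omit a factor polynomial in the input size. Constants hidden by $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
If $M$ is totally $\Delta$-modular and has at most $r$ nonzeros per row, then \eqref{eq:IP} can be solved in time
\[
(n\Delta)^{O(\sqrt{nr\log\Delta\log n})}.
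\]
If the variables are restricted to $\{0,\dots,U\}$, where $U\ge1$, the base $n\Delta$ can be replaced by $mnU$.
\end{theorem}

Neither $r$ nor $\Delta$ has to be constant. For instance, a binary program with polynomially many constraints can be solved in time $2^{o(n)}$ whenever $r\log\Delta=o(n/\log^3n)$. For bounded $r$, such programs can thus require exponential time only if their subdeterminants are almost exponentially large.

Many combinatorial problems need no assumption on the rows. A \emph{literal} is a binary variable $x_j$ or its complement $1-x_j$. A \emph{logical constraint} specifies literals on distinct variables and requires that at least one of them is $1$, or that at most one of them is $1$.

\begin{theorem}\label{thm:logical}
A binary program with $n$ variables, $m$ logical constraints of arbitrary length, a linear objective and a totally $\Delta$-modular coefficient matrix can be solved in time $2^{O(n^{3/4}(\log\Delta)^{1/4}\log^2(mn))}$.
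\end{theorem}

This covers the totally $\Delta$-modular instances of weighted set packing, covering and partitioning, weighted satisfiability, and uncapacitated facility location.

These results do not prove the conjecture, since the running times are not polynomial. They also do not cover arbitrary dense rows, and so they are incomparable with those of~\cite{Aprile,Kober}. Their point is that the matrix need not come from a graph or be close to a TU matrix.

\subsection{Approach}

We call a matrix \emph{$s$-locally TU}, for an integer $s\ge1$, if every square submatrix of order at most $s$ has determinant in $\{0,\pm1\}$. The matrix in Theorem~\ref{thm:main} becomes $s$-locally TU after removing $rs\log\Delta$ columns, by a simple greedy argument. The main work is to understand locally TU matrices.

Let $A$ have row set $R$ and column set $J$, and let $E$ be their disjoint union. For disjoint $X,X'\subseteq E$, put
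\[
\ord(X,X'):=\rank A[R\cap X,J\cap X']+\rank A[R\cap X',J\cap X],\qquad \mu(X):=|X\cap J|.
\]
A \emph{separation} is a partition $(X,X')$ of $E$, and its \emph{order} is $\ord(X,X')$.\footnote{This is the usual connectivity function of the matroid represented by $[\,A\ \ I\,]$. In our normalization, a $q$-sum corresponds to a separation of order $q-1$.} We call it \emph{$\varphi$-sparse} if both sides contain a column and $\ord(X,X')\le\varphi\min\{\mu(X),\mu(X')\}$. Our structural result is the following.

\begin{theorem}\label{thm:structure}
There is an absolute constant $c$ such that every $s$-locally TU matrix with $n$ columns is TU or has a $\frac{c\log n}{s}$-sparse separation.
\end{theorem}

Theorem~\ref{thm:structure} assumes neither sparsity nor any bound on subdeterminants of order greater than $s$. The same is true of its algorithmic consequence.

\begin{theorem}\label{thm:local}
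Given $s$, an integer $U\ge1$ and an $s$-locally TU matrix $A\in\Z^{m\times n}$, one can solve $\max\{p^\intercal x:Ax\le b,\ x\in\{0,\dots,U\}^n\}$ in time $(mnU)^{O((n\log n)/s)}$.
\end{theorem}

The dependence on $n/s$ is necessary. Under ETH, the stable set problem on graphs with $k$ vertices and $O(k)$ edges has no $2^{o(k)}$-time algorithm~\cite{IPZ}. Subdividing every edge $2s$ times increases the stability number by exactly $s$ per edge. The new graph has $n=O(sk)$ vertices, and its incidence matrix is $s$-locally TU because any $s$ edges form a forest. Hence time $2^{o(n/s)}$ is impossible under ETH.

For incidence matrices of graphs, Theorem~\ref{thm:structure} reflects the familiar fact that a nonbipartite expander has a short odd cycle. Its closest precedents are the theorem of Gy\H{o}ri, Kostochka \& \L uczak~\cite{GKL} that graphs without short odd cycles are nearly bipartite, and the related work of Bock, Faenza, Moldenhauer \& Ruiz-Vargas~\cite{BFMR} on stable sets. For general matrices, a short cycle in the support explains only a wrong choice of signs. The difficult case is a support that has no TU signing at all. We exclude it by applying Seymour's decomposition theorem~\cite{Seymour} to small submatrices and assembling the resulting graphs into a single graph.

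Several tools are borrowed. We use blocking sequences, in the sense of Geelen, Gerards \& Kapoor~\cite{GGK} and earlier work of Seymour and Truemper~\cite{Seymour,Truemper}, and bound their length by region growing as in Leighton \& Rao~\cite{LR}. Our torso is a matroid analogue of a quasi-$4$-connected component of a graph~\cite{Grohe}. Solving IPs along matroid separations goes back to Cunningham \& Geelen~\cite{CG}.

\section{Overview}\label{sec:overview}

This section fixes the language of the proofs, states the results that we quote, and describes the plan.

\subsection{Extending a separation}

The following standard lemma underlies blocking sequences. It holds with ranks taken over any field.

\begin{lemma}\label{lem:digraph}
Let $P,Q\subseteq E$ be disjoint and let $j:=\ord(P,Q)$. Define a digraph on $E$ with an arc $(u,v)$ whenever $u\notin Q$, $v\notin P$, $u\ne v$ and $\ord(P\cup\{u\},Q\cup\{v\})>j$. For disjoint $X\supseteq P$ and $X'\supseteq Q$, we have $\ord(X,X')\ge j$, with equality if and only if no arc goes from $X$ to $X'$.
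\end{lemma}

\begin{proof}
The order is monotone in both arguments. This gives the inequality, and shows that an arc from $X$ to $X'$ makes it strict. Conversely, if it is strict, then one of the two blocks for $(X,X')$ has larger rank than the corresponding block for $(P,Q)$. A largest nonsingular submatrix of the smaller block, possibly empty, extends by one row and one column to a nonsingular submatrix of the larger block. This row and this column give the arc.
\end{proof}

\subsection{Binary configurations}

A \emph{configuration} is a finite family $E$ of vectors over $\F$. We identify it with its matroid and follow Oxley~\cite{Oxley}. Contracting a subset means passing to the quotient by its span. For $X\subseteq E$, write $\spn X$ for its span and put
\[
\Gamma(X):=\spn X\cap\spn{E\setminus X},\qquad\lambda(X):=\dim\Gamma(X).
\]
The space $\Gamma(X)$ is the \emph{guts} of $X$, and $\lambda(X)$ is the \emph{order} of the partition $(X,E\setminus X)$. We write $\Gamma^\times$ for the set of nonzero vectors of a space $\Gamma$. The function $\lambda$ is submodular, invariant under duality, and does not increase when passing to minors. For $Z\subseteq X$ we have
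\begin{equation}\label{eq:inside}
\lambda(Z)=\dim\big(\spn Z\cap(\spn{X\setminus Z}+\Gamma(X))\big),
\end{equation}
so $\lambda(Z)$ depends on the vectors outside $X$ only through $\Gamma(X)$.

We also have $\lambda(X)=\rk(X)+\rk^*(X)-|X|$, where $\rk$ and $\rk^*$ are the rank functions of the matroid and of its dual. Both are subadditive, and a sum of their deficits vanishes only if each deficit does. This gives the following.

\begin{observation}\label{obs:additive}
If $X$ is the disjoint union of $X_1,\dots,X_q$, then $\lambda(X)\le\sum_i\lambda(X_i)$. In case of equality, every circuit and every cocircuit contained in $X$ lies in one $X_i$, and $\lambda(Z)=\sum_i\lambda(Z\cap X_i)$ for all $Z\subseteq X$.
\end{observation}

We say that $X$ \emph{splits} if $\lambda(X)=2$ and $X$ is the disjoint union of two sets with $\lambda=1$.

Let $N$ be a configuration on $E$ with a fixed basis $B$. Its \emph{standard matrix} has a column for each element of $B$, and a row giving the coordinates of each other element. The order of a partition equals $\ord$ in this matrix, computed over $\F$. For $Y\subseteq E$, let $N[Y]$ be the minor obtained by contracting $B\setminus Y$ and deleting all other elements outside $Y$. Its standard matrix is the submatrix with rows and columns in $Y$.

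\subsection{Quoted results}

We use the following classical theorems; see \cite{Oxley,Truemper} for proofs.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:sign} A configuration is \emph{regular} if and only if its standard matrix has a TU signing, and this does not depend on the basis. Regularity is preserved by minors and duality. Two TU matrices with the same support differ by multiplying rows and columns by $-1$ (Camion).
\item\label{F:glue} If the spans of two regular configurations meet in a space $\Gamma$ of dimension at most $2$, and both configurations contain $\Gamma^\times$, then their union is regular~\cite{Brylawski,Seymour}.
\item\label{F:kur} A regular matroid that is not graphic has an $M^*(K_5)$- or $M^*(K_{3,3})$-minor. One that is not cographic has an $M(K_5)$- or $M(K_{3,3})$-minor (Tutte).
\item\label{F:sey} A $3$-connected regular matroid is graphic, cographic, isomorphic to $R_{10}$, or has a partition of order $2$ with at least six elements on each side~\cite{Seymour}. In the ten-element matroid $R_{10}$, every set $Z$ of at most three elements has $\lambda(Z)=|Z|$.
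\item\label{F:link} For disjoint sets $P,Q$ of a matroid $N$, let $\kappa_N(P,Q)$ be the least order of a partition with $P$ on one side and $Q$ on the other. Then $N$ has a minor on $P\cup Q$ in which $(P,Q)$ has order $\kappa_N(P,Q)$ (Tutte's linking theorem).
\item\label{F:conn} For every element $e$ of a connected matroid, deleting $e$ or contracting $e$ leaves a connected matroid (Tutte).
\item\label{F:whitney} Two $2$-connected graphs with the same edge set and cycle matroid are related by a sequence of twists about pairs of vertices (Whitney).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:algorithms} derives the three algorithms from Theorem~\ref{thm:structure}. Section~\ref{sec:low} proves two lemmas on partitions of order at most $2$. Section~\ref{sec:structure} proves Theorem~\ref{thm:structure}. There we take a locally TU matrix without sparse separations, reduce it modulo $2$, and replace its loosely attached parts by their guts. We show that the connectivity of any constant number of elements of the resulting torso is witnessed by few columns. It follows that the small minors of the torso are all graphic or all cographic, and that their graphs fit together. Section~\ref{sec:discussion} discusses what remains open.

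\section{From separations to algorithms}\label{sec:algorithms}

In this section we assume Theorem~\ref{thm:structure}.

\subsection{Locally TU matrices}

\begin{lemma}\label{lem:find}
If an $m\times n$ matrix has a $\varphi$-sparse separation, then a $2\varphi$-sparse separation can be found in time $(m+n)^{O(\varphi n)}$.
\end{lemma}

\begin{proof}
Let $(X,X')$ be $\varphi$-sparse of order $j$, and let $q:=\min\{\mu(X),\mu(X')\}$. Choosing a largest nonsingular submatrix in each of its two blocks gives sets $P\subseteq X$ and $Q\subseteq X'$, each of size $j\le\varphi n$, with $\ord(P,Q)=j$. We try all pairs of sets of size at most $\varphi n$.

For the correct pair, consider the digraph of Lemma~\ref{lem:digraph}. Call a set \emph{closed} if it contains $P$, avoids $Q$, and no arc leaves it. Every closed set defines a separation of order $j$, and $X$ is closed. Compute a chain of closed sets from the smallest to the largest, adding one strong component at a time.

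The smallest closed set has at most $n-q$ columns and the largest has at least $q$. Each strong component lies in $X$ or in $X'$, so it has at most $n-q$ columns. Hence the first set in the chain with at least $q/2$ columns has at most $n-q/2$. As $j\le\varphi q$, it defines a $2\varphi$-sparse separation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\varphi:=(c\log n)/s$. For column sets $I\subseteq J$ and bounds $\alpha,\beta$ with integer or infinite entries, we recursively solve
\begin{equation}\label{eq:sub}
\max\{p_I^\intercal x:\alpha\le A[R,I]x\le\beta,\ x\in\{0,\dots,U\}^I\}.
\end{equation}
If $A[R,I]$ is TU, which can be tested in polynomial time~\cite{Truemper}, we use linear programming. Otherwise $|I|\ge2$, and Theorem~\ref{thm:structure} and Lemma~\ref{lem:find} give a $2\varphi$-sparse separation $(R_1\cup I_1,R_2\cup I_2)$ of $A[R,I]$. Write $x=(x_1,x_2)$ accordingly, and guess
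\[
y_1=A[R_2,I_1]x_1,\qquad y_2=A[R_1,I_2]x_2.
\]
These are integer vectors with entries in $[-nU,nU]$, each determined by its entries on a row basis of its block. If the separation has order $j$, there are thus at most $(2nU+1)^j$ guesses.

For a fixed guess, $x_1$ has to satisfy $A[R_2,I_1]x_1=y_1$ and
\[
\alpha_{R_1}-y_2\le A[R_1,I_1]x_1\le\beta_{R_1}-y_2,
\]
and symmetrically for $x_2$. These are two independent problems of the form \eqref{eq:sub}, on $I_1$ and on $I_2$. We solve both and keep the best guess.

The separations depend only on the column sets, which form a binary tree with fewer than $2n$ nodes. When we pass from $I$ to one child, the order is at most $2\varphi$ times the size of the other child. Along a path from the root these other children are disjoint, so the orders sum to at most $2\varphi n$. Each node is therefore visited at most $(2nU+1)^{2\varphi n}$ times.
\end{proof}

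\subsection{Bounded subdeterminants}

\begin{lemma}\label{lem:remove}
Let $M$ be totally $\Delta$-modular with at most $r$ nonzeros per row. In time $(mn)^{O(s)}$ one can find at most $rs\log\Delta$ columns whose removal leaves an $s$-locally TU matrix.
\end{lemma}

\begin{proof}
While the remaining matrix has a square submatrix $M[R_i,J_i]$ of order at most $s$ with determinant outside $\{0,\pm1\}$, remove all columns in which a row of $R_i$ is nonzero. This removes at most $rs$ columns, including $J_i$, and the rows of $R_i$ vanish on all columns that remain. After $t$ rounds, the chosen submatrices are thus the diagonal blocks of a block triangular submatrix of $M$. Hence $2^t\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let the variables range over $\{0,\dots,U\}$, and put $k:=\sqrt{nr\log\Delta\log n}$. If $r\log\Delta>n\log n$, then $k\ge n$ and we enumerate all solutions. Otherwise, take
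\[
s:=\Big\lceil\sqrt{(n\log n)/(r\log\Delta)}\,\Big\rceil,
\]
so that $rs\log\Delta\le2k$ and $(n\log n)/s\le k$. Apply Lemma~\ref{lem:remove}, enumerate the values of the removed variables, and solve each remaining problem by Theorem~\ref{thm:local}. This takes time $(mnU)^{O(k)}$.

For \eqref{eq:IP} in general, solve the linear relaxation. If it is infeasible, so is \eqref{eq:IP}. If it is unbounded, then \eqref{eq:IP} is unbounded or infeasible, and we decide which by continuing with $p=0$. So let $x^*$ be an optimal solution of the relaxation. By the proximity theorem of Cook, Gerards, Schrijver \& Tardos~\cite{CGST}, if \eqref{eq:IP} is feasible, it has an optimal solution within $\ell_\infty$-distance $n\Delta$ of $x^*$. After an integer translation we may take $U=2n\Delta$. Finally, $M$ has only $(n\Delta)^{O(1)}$ distinct rows~\cite{LPSX}, and among equal rows we keep one with the smallest right-hand side.
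\end{proof}

\subsection{Long logical constraints}

\begin{proof}[Proof of Theorem~\ref{thm:logical}]
We may assume $\log\Delta\le n$, since otherwise enumeration is fast enough. Let $h:=\lceil(n/\log\Delta)^{1/4}\rceil$. Suppose the program is feasible, and fix an optimal solution $z$. We construct a short list of constraints and literals that describes part of $z$. A constraint is \emph{long} if more than $h^2$ of its variables have not been fixed yet.

Suppose that a long constraint has $q$ unfixed literals, of which at most $q/h$ are true in $z$. Write down the constraint and these true literals. This fixes all $q$ variables and uses at most $2q/h$ entries. Repeat as long as possible, using at most $2n/h$ entries in total.

Now each long constraint has more than $h\ge1$ true unfixed literals, so it is of the type ``at least one''. Exactly $n$ literals are true in $z$. In any family of long constraints, some true literal therefore occurs in at least an $h/n$ fraction of the members. Choosing greedily, we find $O((n/h)\log(mn))$ true literals that satisfy all long constraints. Append them to the list and fix their variables.

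The algorithm tries all $2^{O((n/h)\log^2(mn))}$ lists of this form and length. For each, it substitutes the fixed values and drops the ``at least one'' constraints that they satisfy. If no long constraint remains, it applies Theorem~\ref{thm:main} with $U=1$ and $r=h^2$. Every solution found is feasible, and the list for $z$ yields an optimal one. The time bound follows because $n/h$ and $h\sqrt{n\log\Delta}$ are both $O(n^{3/4}(\log\Delta)^{1/4})$.
\end{proof}

\section{Partitions of order at most two}\label{sec:low}

This section concerns binary configurations only.

\subsection{Replacing a set by its guts}

The first lemma is a variant of the fact that the parts of a $3$-sum inherit regularity~\cite{Seymour}. We prove it because we need it without any connectivity assumption on the whole configuration.

\begin{lemma}\label{lem:replace}
Let a configuration be partitioned into $O$ and $X$, where $\lambda(X)\le2$ and $X$ does not split. Let $\Gamma:=\Gamma(X)$ and $K\subseteq O$. If $(O\cup X)/K$ is regular, then so is $(O\cup\Gamma^\times)/K$.
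\end{lemma}

\begin{proof}
We first delete elements of $X$, and contract a subset of $X$ that is independent modulo $\Gamma$, so as to turn $X$ into either
\begin{equation}\label{eq:gadgets}
\Gamma^\times\qquad\text{or}\qquad\{z,\ z+g,\ z+g'\},
\end{equation}
where $g,g'$ is a basis of $\Gamma$ and $z\notin\spn O$. Such a contraction is injective on $\spn O$.

Let $\bar X$ be the matroid of $X$ modulo $\Gamma$. Its cycles are the subsets of $X$ whose sum lies in $\Gamma$, and we call this sum the \emph{label} of the cycle. Every vector of $\Gamma$ is a label. The labels within each component of $\bar X$ form a subspace, and these subspaces sum to $\Gamma$.

Suppose that all these subspaces have dimension at most $1$. A component with a nonzero label has a circuit with that label. Contracting all but one element of the circuit, and deleting the rest of the component, leaves just the label. If every vector of $\Gamma^\times$ occurs in this way, we obtain $\Gamma^\times$. Otherwise $\dim\Gamma=2$ and exactly two nonzero labels occur. Grouping the components by their labels then shows, by \eqref{eq:inside}, that $X$ splits, which is excluded.

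Suppose now that some component has a $2$-dimensional label space. By deleting elements and contracting nonloops, pass to a minimal connected minor of $\bar X$ that has all labels. Its nullity is at least $2$, so it has at least two elements and no loops. Let $e$ be one of its elements. Contracting $e$ preserves all labels, and therefore destroys connectivity. By \ref{F:conn}, deleting $e$ preserves connectivity, and therefore loses a label. Thus a nonzero linear functional $\chi_e$ on $\Gamma$ vanishes on the labels of the cycles avoiding $e$. These cycles form a hyperplane of the cycle space, so $\chi_e$ equals $1$ on the labels of all other cycles.

If $\chi_e=\chi_f$ with $e\ne f$, then $e$ and $f$ lie in the same cycles. Deleting $e$ would leave a matroid of positive nullity with the coloop $f$, which is disconnected. As $\Gamma$ has three nonzero functionals, the minor has at most three elements. Being loopless of nullity at least $2$, it consists of three parallel elements. This is the second outcome in \eqref{eq:gadgets}.

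The first outcome proves the lemma. In the second, work modulo $\spn K$, where $O\cup\{z,z+g,z+g'\}$ is regular. Take coordinates with respect to a basis of $O$ together with $z$, and choose a TU signing. Scale the signed versions $z_1,z_2,z_3$ of $z,z+g,z+g'$ to have $z$-coordinate $1$. The signed vectors of $O$ and the three differences $z_i-z_j$, $i<j$, have $z$-coordinate $0$ and reduce modulo $2$ to $O\cup\Gamma^\times$.

Drop the $z$-coordinate and consider a maximal minor of these vectors. If it uses zero, one or two differences, it equals up to sign a maximal minor of the original signing that uses one, two or three of the $z_i$. If it uses all three differences, it vanishes. So all maximal minors lie in $\{0,\pm1\}$. Since the unit vectors are present, we have a TU signing.
\end{proof}

\subsection{Separating graphic from cographic minors}

Let $H$ be one of the four matroids in \ref{F:kur}. Then $H$ is $3$-connected, has nine or ten elements, and each of its partitions of order at most $2$ has a side with at most three elements. Suppose that $H$ is a minor of $N$. We call a set $Z$ of elements of $N$ with $\lambda(Z)\le2$ \emph{$H$-small} if it contains at most three elements of $H$. Otherwise it contains at least six, and its complement is $H$-small.

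We need the following consequence of Seymour's theorem.

\begin{lemma}\label{lem:types}
Let $N$ be a regular configuration with minors $H_1\in\{M^*(K_5),M^*(K_{3,3})\}$ and $H_2\in\{M(K_5),M(K_{3,3})\}$. Then one of the following holds.
\begin{enumerate}
\item Some set $Z$ with $\lambda(Z)\le2$ is $H_1$-small but not $H_2$-small.
\item The ground set can be partitioned into ten $H_1$-small sets with $\lambda=1$, such that the union of any three has $\lambda=3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of elements. Assume that (i) fails. By taking complements, the two notions of smallness coincide. The matroid $N$ is neither graphic nor cographic, and $R_{10}$ satisfies (ii). By \ref{F:sey}, we may thus assume that there is a small set $X$ of one of three kinds:
\begin{itemize}
\item $\lambda(X)=0$ and $|X|\ge1$;
\item $\lambda(X)=1$ and $|X|\ge2$;
\item $N$ is $3$-connected, $\lambda(X)=2$ and $|X|\ge6$.
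\end{itemize}
In no case does $X$ split. Let $O$ be its complement and $\Gamma:=\Gamma(X)$. In the first two cases put $X':=\Gamma^\times$. In the third, put
\[
X':=\{z,\ z+g,\ z+g',\ g+g'\},
\]
where $g,g'$ is a basis of $\Gamma$ and $z\notin\spn O$. The configuration $N':=O\cup X'$ is smaller than $N$. It is regular by Lemma~\ref{lem:replace} and \ref{F:glue}, because $\Gamma^\times\cup\{z,z+g,z+g'\}$ represents $M(K_4)$. In all cases, $O\cup\Gamma^\times$ is a minor of $N'$.

\smallskip\noindent\emph{The two minors survive.}
Let $H\in\{H_1,H_2\}$. We show that $N'$ has a copy of $H$ as a minor, with the same elements in $O$. Perform the contractions defining $H$ that lie in $X$. Their effect on $\spn O$ is to factor out a subspace $\Gamma_0\subseteq\Gamma$. Let $Z$ be the set of at most three elements of $H$ in $X$.

If $Z$ contains no cocircuit of $H$, it is spanned in $H$ by the other elements. Its vectors then lie in $\Gamma/\Gamma_0$, where they are distinct and nonzero. So $H$ is a minor of $O\cup\Gamma^\times$.

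Otherwise $Z=\{z_1,z_2,z_3\}$ is a cocircuit of $H$, and it is independent since $H$ is simple and binary. The sums $z_1+z_2$ and $z_1+z_3$ are spanned in $H$ by the other elements, so they lie in $\Gamma/\Gamma_0$. By independence, $\dim\Gamma=2$, $\Gamma_0=0$ and $z_1\notin\spn O$. Any two three-element subsets of $\Gamma$ are translates of each other. Hence a linear isomorphism fixing $O$ maps $Z$ to $\{z,z+g,z+g'\}$, and again $H$ is a minor of $N'$.

\smallskip\noindent\emph{Lifting the conclusion.}
A partition of $N'$ that keeps $X'$ on one side gives a partition of $N$ on replacing $X'$ by $X$. By \eqref{eq:inside} the order is unchanged, and so is the number of elements of each $H_i$ on each side. Apply the induction hypothesis to $N'$. It remains to keep $X'$ together when $|X'|=4$. In that case its first three elements form a cocircuit and its last three form a circuit.

If (i) holds in $N'$, move at most one element to put the cocircuit on one side, and then move $g+g'$ to that side. Each move brings an element to the other two elements of a cocircuit or circuit, so it does not increase the order. Two moves cannot turn a count of at most three into one of at least six, or conversely. So (i) holds in $N$, contrary to our assumption.

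If (ii) holds in $N'$, apply Observation~\ref{obs:additive} to unions of three parts. The circuit lies in one part and so does the cocircuit. Since they intersect, $X'$ lies in one part, and (ii) holds in $N$.
\end{proof}

\section{Structure of locally TU matrices}\label{sec:structure}

We now prove Theorem~\ref{thm:structure}. Let $A$ be $s$-locally TU, and put
\[
\varphi:=\frac{c\log n}{s},\qquad \ell:=\frac{\log n}{\varphi}=\frac sc.
\]
Assume that $A$ has no $\varphi$-sparse separation. We show that $A$ is TU if $c$ is large enough. All other constants in this section are independent of $c$.

We have $\varphi<1$, since a single column defines a separation of order at most $1$. Thus $s\ge c/\varphi>c$. We may assume that $n>s$ and that $A$ has no zero row. The bipartite graph $G$ on $E=R\cup J$ formed by the nonzero entries is then connected, as otherwise there would be a sparse separation of order $0$.

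Let $N$ be the configuration in $\F^J$ in which each column is represented by its unit vector and each row by its reduction modulo $2$. Its standard matrix for the basis $J$ is $A\bmod2$. Since $G$ is connected, $\lambda(X)\ge1$ for every nonempty proper subset $X$ of $E$.

A submatrix of $A$ whose rank $j$ over $\F$ is less than $s$ also has real rank $j$, because its minors of order $j+1$ are even and lie in $\{0,\pm1\}$. \emph{So an order that is less than $s$ over $\F$ is the same over the reals}, in $A$ and in all its submatrices. We will also use a simple growth estimate twice.

\begin{observation}\label{obs:growth}
Let $0\le v_0\le v_1\le\dots\le n$ be integers. Then only $O(\ell)$ indices $t$ satisfy
\[
v_{t+1}-v_t\ge\max\big\{1,\ \tfrac\varphi6\min\{v_t,n-v_{t+1}\}\big\}.
\]
\end{observation}

\begin{proof}
Apart from the first and last such index, we have $v_t\ge1$ and $n-v_{t+1}\ge1$. At each of these indices, $v_t$ grows or $n-v_t$ shrinks by a factor of at least $1+\varphi/6$.
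\end{proof}

\subsection{The torso}

\begin{definition}[flap, torso]
A \emph{flap} is a nonempty set $X\subseteq E$ with $\mu(X)\le n/2$ and $\lambda(X)\le2$ that does not split. Fix a partition $\cP$ of $E$ into as few flaps as possible. The \emph{torso} is the set of vectors $T:=\bigcup_{X\in\cP}\Gamma(X)^\times$, taken without repetitions.
\end{definition}

Such a partition exists because singletons are flaps. As no separation is $\varphi$-sparse, every flap has
\begin{equation}\label{eq:flapsize}
\mu(X)<2/\varphi\le2\ell.
\end{equation}
If vectors $v_X\in\spn X$, one for each $X\in\cP$, sum to zero, then each $v_X$ lies in $\Gamma(X)$. Hence every union $Z$ of members of $\cP$ satisfies
\begin{equation}\label{eq:unions}
\Gamma(Z)=\Big(\sum_{X\in\cP,\,X\subseteq Z}\Gamma(X)\Big)\cap\Big(\sum_{X\in\cP,\,X\not\subseteq Z}\Gamma(X)\Big).
\end{equation}

\begin{lemma}\label{lem:torso}
We have $|T|\ge11$. Every partition of $T$ of order $j\le2$ has a side with at most $2^j-1$ elements.
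\end{lemma}

\begin{proof}
By \eqref{eq:flapsize} and $n>c/\varphi$, some union of members of $\cP$ has between $n/4$ and $3n/4$ columns. By \eqref{eq:unions}, its order is at most $|T|$. If $|T|\le10$, it defines a $\varphi$-sparse separation.

Let $(Z_1,Z_2)$ be a partition of $T$ of order $j\le2$. Each set $\Gamma(X)^\times$ with $X\in\cP$ has one or three elements. Assign $X$ to the side that contains most of them, and note that this side spans $\Gamma(X)$. This gives a partition $(E_1,E_2)$ of $E$ with $\Gamma(E_1)\subseteq\spn{Z_1}\cap\spn{Z_2}$, by \eqref{eq:unions}. Say $\mu(E_1)\le n/2$.

We claim that $\Gamma(X)\subseteq\Gamma(E_1)$ for each $X\in\cP$ inside $E_1$. This is vacuous if $E_1$ is empty. If $E_1$ is a flap, it belongs to $\cP$ by minimality, and the claim is clear. Otherwise $E_1$ splits into two flaps $X',X''$ with $\lambda=1$. A member of $\cP$ meeting both would split, by Observation~\ref{obs:additive}. So $X'$ and $X''$ are unions of members of $\cP$, and by minimality they are members themselves. By \eqref{eq:unions}, $\Gamma(E_1)\subseteq\Gamma(X')+\Gamma(X'')$, and equality holds by dimension. This proves the claim.

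It follows that $Z_2$ spans every $\Gamma(X)$ and hence all of $T$. So $Z_1$ lies in the $j$-dimensional space $\spn{Z_1}\cap\spn{Z_2}$.
\end{proof}

\subsection{Small minors of the torso}

For $X\in\cP$, the space $\Gamma(X)$ is the direct sum of the binary row spaces of $A[R\setminus X,J\cap X]$ and $A[R\cap X,J\setminus X]$. Denote the first by $\Gamma^{\mathrm{in}}(X)$. The second is contained in the sum of the spaces $\Gamma^{\mathrm{in}}(X')$ with $X'\ne X$. Therefore
\[
\spn T=\bigoplus_{X\in\cP}\Gamma^{\mathrm{in}}(X).
\]
Choose a basis of each $\Gamma^{\mathrm{in}}(X)$ and say that $X$ \emph{owns} its vectors. Together they form a basis $B$ of $T$, with respect to which we define the minors $T[Y]$. Give each other $t\in T$ an owner $X\in\cP$ with $t\in\Gamma(X)$.

For $\cQ\subseteq\cP$, let $\mu(\cQ)$ be the number of columns in its members, and let $\pi_\cQ$ be the projection onto these coordinates. If $X\in\cQ$, then $\ker\pi_\cQ\subseteq\spn{E\setminus X}$, and so
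\begin{equation}\label{eq:project}
\pi_\cQ\spn X\cap\pi_\cQ\spn{E\setminus X}=\pi_\cQ\Gamma(X),\qquad \spn X\cap\ker\pi_\cQ\subseteq\Gamma(X).
\end{equation}
Note also that $T\subseteq\spn{E\setminus X}$.

Let $Y(\cQ)$ consist of the vectors in $\bigcup_{X\in\cQ}\Gamma(X)^\times$, except for those of $B$ whose owner is outside $\cQ$. The excluded vectors are mapped to zero by $\pi_\cQ$. The kernel of $\pi_\cQ$ on $\spn T$ is spanned by $B\setminus Y(\cQ)$. Hence $T[Y(\cQ)]$ is represented by the vectors $\pi_\cQ(t)$, $t\in Y(\cQ)$.

\begin{definition}[cost]
The \emph{cost} of $Y\subseteq T$ is $w(Y):=\min\{\mu(\cQ):\cQ\subseteq\cP,\ Y\subseteq Y(\cQ)\}$.
\end{definition}

Since $Y(\cQ)$ grows with $\cQ$, the cost is subadditive. By \eqref{eq:flapsize}, a single element costs at most $2\ell$.

\begin{lemma}\label{lem:localregular}
Let $\cQ'\subseteq\cQ\subseteq\cP$ with $\mu(\cQ)\le s$. Replacing each $X\in\cQ'$ by $\Gamma(X)^\times$ in $N$, and then applying $\pi_\cQ$, gives a regular configuration. In particular, $T[Y]$ is regular whenever $w(Y)\le s$.
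\end{lemma}

\begin{proof}
Up to loops, applying $\pi_\cQ$ is the same as contracting the set $K$ of columns outside $\bigcup\cQ$. A submatrix of $A$ with at most $s$ columns is TU, so $N/K$ is regular. Replace the members of $\cQ'$ one at a time, using Lemma~\ref{lem:replace}. By \eqref{eq:unions}, each flap not yet replaced keeps its guts, so by \eqref{eq:inside} it still does not split. For the last assertion, take $\cQ'=\cQ$ with $Y\subseteq Y(\cQ)$ and pass to a minor.
\end{proof}

\subsection{Witnessing connectivity with few columns}

\begin{definition}[securing]
Let $Y_0\subseteq Y\subseteq T$. We say that $Y$ \emph{secures} $Y_0$ if every partition of order $j\le2$ of $T[Y]$ has a side with at most $2^j-1$ elements of $Y_0$.
\end{definition}

If $Y$ secures $Y_0$, then so does every superset of $Y$. By Lemma~\ref{lem:torso}, $T$ secures each of its subsets. The next lemma is the key step.

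\begin{lemma}\label{lem:secure}
There is an absolute constant $c_1$ such that every $Y_0\subseteq T$ with $|Y_0|\le20$ is secured by a set of cost at most $c_1\ell$.
\end{lemma}

\begin{proof}
For each partition $(P,Q)$ of $Y_0$ into nonempty sets, we find $\cQ\subseteq\cP$ with $\mu(\cQ)=O(\ell)$, $Y_0\subseteq Y(\cQ)$ and
\begin{equation}\label{eq:goal}
\kappa_{T[Y(\cQ)]}(P,Q)\ge\min\{3,\kappa_T(P,Q)\}.
\end{equation}
By Lemma~\ref{lem:torso}, the union of $Y_0$ and these constantly many sets $Y(\cQ)$ secures $Y_0$.

Fix $(P,Q)$. Form $N^+$ by adding the vectors of $P\cup Q$ to $N$ as new elements, keeping the basis $J$. We consider only families $\cQ$ that contain the owners of $P\cup Q$. Put
\[
N^+_\cQ:=N^+\big[P\cup Q\cup\textstyle\bigcup\cQ\big],\qquad \kappa(\cQ):=\kappa_{N^+_\cQ}(P,Q).
\]
The minor $N^+_\cQ$ is represented by the images of its elements under $\pi_\cQ$.

\smallskip\noindent\emph{Step 1: $\kappa(\cQ)$ is attained by a partition that cuts no member of $\cQ$.}
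In this step $\lambda$ refers to $N^+_\cQ$. Let $X\in\cQ$. By \eqref{eq:project}, its guts are contained in $\pi_\cQ\Gamma(X)$. If they have dimension $2$, then $\pi_\cQ$ is injective on $\spn X$. Thus $X$ does not split in $N^+_\cQ$, by \eqref{eq:inside}.

For a partition $(Z_1,Z_2)$, we have $\lambda(X)\le\lambda(X\cap Z_1)+\lambda(X\cap Z_2)$. Since $\lambda(X)\le2$ and $X$ does not split, $\lambda(X\cap Z_i)\ge\lambda(X)$ for some $i$. Submodularity gives $\lambda(Z_i\cup X)\le\lambda(Z_i)$. So we can move each flap in turn to one side.

\smallskip\noindent\emph{Step 2: $\kappa(\cP)\ge\kappa_T(P,Q)$ and $\kappa(\cQ)\le\kappa_{T[Y(\cQ)]}(P,Q)$.}
For the first inequality, take a partition from Step~1 and put each vector of $T\setminus(P\cup Q)$ on the side of its owner. This enlarges neither span.

For the second, take a partition of $Y(\cQ)$ separating $P$ from $Q$, and let $U_1,U_2$ be the spans of its projected sides. For each $X\in\cQ$, one of them contains $\pi_\cQ\Gamma(X)$. Add $\pi_\cQ\spn X$ to that space, one flap at a time. By \eqref{eq:project}, the intersection $U_1\cap U_2$ never changes. We obtain a partition of $N^+_\cQ$ of no larger order.

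\smallskip\noindent\emph{Step 3: increasing $\kappa(\cQ)$.}
Suppose that $j:=\kappa(\cQ)<\min\{3,\kappa(\cP)\}$. By \ref{F:link}, $N^+_\cQ$ has a minor on $P\cup Q$ in which $(P,Q)$ has order $j$. Every minor arises by contracting an independent set and deleting a coindependent set. So we can change the basis of $N^+$, only within the ground set of $N^+_\cQ$, such that $\ord(P,Q)=j$ in the new standard matrix. This does not change the minors $N^+_{\cQ'}$ with $\cQ'\supseteq\cQ$.

Take the digraph of Lemma~\ref{lem:digraph} for this matrix, and shrink $P$, $Q$ and each member of $\cP$ to a node. Since $\kappa(\cP)>j$, there is a directed path from $P$ to $Q$. Give each flap $X$ the length $\mu(X)$, and choose a path of minimum total length $d$. Add its flaps to $\cQ$ to obtain $\cQ^+$. Every partition of $N^+_{\cQ^+}$ that separates $P$ from $Q$ and cuts no flap has an arc from the side of $P$ to the side of $Q$. By Step~1 and Lemma~\ref{lem:digraph}, $\kappa(\cQ^+)>j$.

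\smallskip\noindent\emph{Step 4: $d\le\mu(\cQ)+O(\ell)$.}
For $X\in\cP$, let $\delta(X)$ be the minimum length of a path from $P$ to $X$, not counting $X$ itself, or $\infty$ if there is none. At time $t\in\{0,\dots,d-1\}$, call $X$
\begin{itemize}
\item \emph{finished} if $\delta(X)+\mu(X)\le t$;
\item \emph{active} if $\delta(X)\le t<\delta(X)+\mu(X)$;
\item \emph{unreached} if $t<\delta(X)$.
\end{itemize}
No arc goes from $P$ or a finished flap to $Q$ or an unreached flap. Hence the number $a_t$ of active flaps is at least $1$. Put
\[
v_t:=\sum_{X\in\cP}\min\big\{\mu(X),\max\{0,t-\delta(X)\}\big\},
\]
so that $v_{t+1}=v_t+a_t\le n$.

There are at most $\mu(\cQ)$ times at which a member of $\cQ$ is active. Consider any other time $t$. Let $F$ and $F'$ be the unions of the finished and of the unreached flaps. These flaps include all of $\cQ$, so by Lemma~\ref{lem:digraph} the partition $(P\cup F,Q\cup F')$ has order $j$ in the corresponding minor of $N^+$. Deleting $P$ and $Q$ shows that $\ord(F,F')\le2$ in $A$, first over $\F$ and hence over the reals. Each active flap $X$ has real order $\ord(F,X)\le2$. Thus the separation $(F,E\setminus F)$ has real order at most $2+2a_t$.

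By \eqref{eq:flapsize}, $v_t-2a_t/\varphi\le\mu(F)\le v_t$. Since no separation is $\varphi$-sparse,
\[
2+2a_t\ge\varphi\min\{v_t,n-v_t\}-2a_t.
\]
As $a_t\ge1$, this gives $6a_t\ge\varphi\min\{v_t,n-v_t\}$. By Observation~\ref{obs:growth}, there are $O(\ell)$ such times, which completes Step~4.

\smallskip
Now start with the owners of $P\cup Q$, which have at most $40\ell$ columns, and apply Step~3 as long as possible. There are at most three rounds, and each replaces $\mu(\cQ)$ by at most $2\mu(\cQ)+O(\ell)$. At the end, Step~2 gives \eqref{eq:goal}.
\end{proof}

\subsection{Assembling a graph}

Put $c_2:=4c_1+2$, and call $Y\subseteq T$ \emph{cheap} if $w(Y)\le c_2\ell$. We take $c\ge2c_2+c_1$.

\begin{lemma}\label{lem:onetype}
Either $T[Y]$ is graphic for all cheap $Y$, or $T[Y]$ is cographic for all cheap $Y$.
\end{lemma}

\begin{proof}
Otherwise there are cheap sets $Y_1,Y_2$ such that $T[Y_1]$ is not graphic and $T[Y_2]$ is not cographic. Both are regular by Lemma~\ref{lem:localregular}. By \ref{F:kur}, they have minors $H_1$ and $H_2$ as in Lemma~\ref{lem:types}. Choose $Y_0\subseteq T$ containing both ground sets, with $11\le|Y_0|\le20$, and secure it by a set $Y_3$ of cost at most $c_1\ell$.

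The minor $T[Y_1\cup Y_2\cup Y_3]$ is regular by Lemma~\ref{lem:localregular}, so Lemma~\ref{lem:types} applies to it. Outcome (i) gives a partition of order at most $2$ with at least six elements of $Y_0$ on each side, contrary to securing. In outcome (ii), each of the ten parts misses at least six elements of $Y_0$. By securing, each part contains at most one element of $Y_0$, contrary to $|Y_0|\ge11$.
\end{proof}

\begin{proposition}\label{prop:graph}
The torso $T$ is graphic or cographic.
\end{proposition}

\begin{proof}
Replacing $T$ by its dual and $B$ by its complement dualizes every $T[Y]$ and preserves all orders. We keep the same costs. By Lemma~\ref{lem:onetype}, we may thus assume that $T[Y]$ is graphic for all cheap $Y$, and we show that $T$ is graphic. We may assume $|B|\ge3$, since binary matroids of smaller rank are graphic.

A \emph{realization} of $T[Y]$ is a connected graph with edge set $Y$ and cycle matroid $T[Y]$. In it, $B\cap Y$ is a spanning tree. For three distinct edges of a tree, say that $e$ is \emph{between} $e'$ and $e''$ if deleting $e$ separates them. Contracting other edges of the tree does not affect this relation.

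By Lemma~\ref{lem:torso}, $T$ is connected. So for each $e\in B$ we can fix $f_e\in T\setminus B$ whose fundamental circuit contains $e$. For each triple $\tau\subseteq B$, let $Y_\tau$ be a set of cost at most $c_1\ell$ that secures the \emph{marked} elements $\tau\cup\{f_e:e\in\tau\}$.

\smallskip\noindent\emph{Betweenness is well defined.}
We claim that betweenness on $\tau$ is the same in all realizations of all $T[Y]$ with $Y\supseteq Y_\tau$ cheap. Each of them gives a realization of $T[Y_\tau]$ by contracting tree edges and deleting other edges. So it suffices to consider $Y=Y_\tau$.

By securing, the marked elements lie in one block of any realization. The tree restricts to a spanning tree of this block. By \ref{F:whitney}, it remains to check a single twist of the block, say about vertices $u,v$ that divide its edges into two sides. One side $X$ contains at most one marked element, again by securing. Contract all tree edges in $X\setminus\tau$.

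If $X\cap\tau=\varnothing$, this merges every vertex of that side into $u$ or $v$. It identifies $u$ with $v$ exactly when the tree has a $u$--$v$ path in $X$. The resulting tree is the same before and after the twist. If $X\cap\tau=\{e\}$, then $f_e\notin X$. The fundamental cycle of $f_e$ therefore crosses $X$ along a $u$--$v$ path of the tree that contains $e$. After the contraction, $e$ joins $u$ and $v$, and again the twist does not change the tree. This proves the claim.

\smallskip\noindent\emph{Betweenness comes from one tree.}
We now have a betweenness relation on all of $B$. On any at most four elements it is the relation of a tree, because the union of the at most four relevant sets $Y_\tau$ is cheap.

Fix $\rho\in B$. For distinct $e,e'\in B\setminus\{\rho\}$, write $e\prec e'$ if $e$ is between $\rho$ and $e'$. Write $e\sim e'$ if $e=e'$ or $\rho$ is not between $e$ and $e'$. The following properties involve at most three elements besides $\rho$ and hold in trees, so they hold here:
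\begin{itemize}
\item $\prec$ is a strict partial order in which the predecessors of each element form a chain;
\item $\sim$ is an equivalence relation with at most two classes;
\item comparable elements are equivalent.
\end{itemize}
Build a tree $S$ with edge set $B$, starting from $\rho$. Attach the minimal elements of each class at one end of $\rho$, using different ends for different classes. Attach every other element at the far end of its largest predecessor. A tree containing the edge $\rho$ is determined by its relations $\prec$ and $\sim$. Hence, for every triple $\tau$, contracting $S$ to the edges $\tau\cup\{\rho\}$ gives the tree found for these elements above. So betweenness in $S$ is the relation we defined.

\smallskip\noindent\emph{The other elements are edges.}
Let $f\in T\setminus B$, and let $S_f\subseteq B$ be its fundamental circuit without $f$. Suppose that $S_f$ is not a path of $S$. If $S_f$ is disconnected, some edge outside $S_f$ is between two edges of $S_f$. If it is connected, it has three edges at a common vertex, none of which is between the other two.

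In either case let $\tau$ be the triple in question. The set $Y:=Y_\tau\cup\{f\}$ is cheap. In a realization of $T[Y]$, the set $S_f\cap Y$ is the tree path joining the ends of $f$. This contradicts the betweenness relation on $\tau$.

So each $S_f$ is a path. Adding each $f$ to $S$ as an edge joining the ends of $S_f$ gives a graph whose cycle matroid has the same standard matrix as $T$.
\end{proof}

\subsection{Restoring the flaps and the signs}

\begin{lemma}\label{lem:flapregular}
For each $X\in\cP$, the configuration $X\cup\Gamma(X)^\times$ is regular.
\end{lemma}

\begin{proof}
Write $\Gamma:=\Gamma(X)$ and choose a set $Q$ of three elements of $T\setminus\Gamma$. By Lemma~\ref{lem:secure}, there is a family $\cQ\ni X$ with $\mu(\cQ)\le(c_1+2)\ell\le s$ such that $Y(\cQ)$ secures $\Gamma^\times\cup Q$. Let $\pi:=\pi_\cQ$ and let $O$ be the family of vectors $\pi(t)$, $t\in Y(\cQ)\setminus\Gamma$. By Lemma~\ref{lem:localregular} with $\cQ'=\cQ\setminus\{X\}$, the configuration $O\cup\pi(X)$ is regular.

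The minor $T[Y(\cQ)]$ is $O\cup\pi(\Gamma^\times)$. By securing, the partition into these two parts has order at least $\dim\Gamma$. Thus $\pi$ is injective on $\Gamma$ and $\pi(\Gamma)\subseteq\spn O$. By \eqref{eq:project}, $\pi$ is injective on $\spn X$, and $O$ has guts $\pi(\Gamma)$ in $O\cup\pi(X)$ as well.

If $O$ were to split, then $\dim\Gamma=2$, and one half would contain at least two elements of $Q$. By \eqref{eq:inside}, that half would have $\lambda=1$ in $T[Y(\cQ)]$. It misses the three elements of $\Gamma^\times$, contrary to securing. So we may apply Lemma~\ref{lem:replace} to replace $O$ by its guts in $O\cup\pi(X)$. This shows that $\pi(X\cup\Gamma^\times)$ is regular, and it is a copy of $X\cup\Gamma^\times$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Proposition~\ref{prop:graph}, $T$ is regular. Add the flaps $X\in\cP$ to it one at a time. The span of $X$ meets the span of what is already present exactly in $\Gamma(X)$. By Lemma~\ref{lem:flapregular} and \ref{F:glue}, the result is regular, and so is its subconfiguration $N$. By \ref{F:sign}, there is a TU matrix $A'$ with the same support as $A$.

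Take a breadth-first search tree of $G$ from a column, with layers $L_0,L_1,\dots$. Let $v_t$ be the number of columns in the layers before $L_{2t}$. The separation with one side $L_0\cup\dots\cup L_{2t}$ has order at most $|L_{2t}|=v_{t+1}-v_t$, and it is not $\varphi$-sparse. By Observation~\ref{obs:growth}, there are $O(\ell)$ layers.

Multiply rows and columns of $A'$ by $-1$ so that it agrees with $A$ on the edges of the search tree. Every other edge of $G$ closes a cycle with $O(\ell)$ vertices, which is at most $s$ if $c$ is large enough. The submatrices of $A$ and $A'$ on these vertices are both TU and agree along a spanning path. By \ref{F:sign} they differ by row and column signs. Agreement along the path forces all these signs to be equal, so the submatrices coincide. Therefore $A=A'$, and $A$ is TU.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that total unimodularity is a local property in the absence of sparse separations. A totally $\Delta$-modular matrix with sparse rows therefore breaks into TU pieces after a sublinear number of values have been guessed. Two obstacles separate this from the conjecture.

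The first is dense rows. Theorems~\ref{thm:structure} and~\ref{thm:local} allow them, and sparsity is used only in Lemma~\ref{lem:remove}. A small submatrix with a large determinant may meet a row whose support is too large to guess, and we can avoid this only for logical constraints. Dense rows are the subject of~\cite{Aprile}, where they are controlled through their values on circuits. Combining that viewpoint with Theorem~\ref{thm:structure} seems a natural route to a subexponential algorithm for all totally $\Delta$-modular IPs with fixed $\Delta$.

The second is the exponent $\sqrt n$. Once the matrix is locally TU, we make no further use of the bound on its subdeterminants, and the lower bound after Theorem~\ref{thm:local} shows that local information cannot give much more. A substantially faster algorithm has to use that the large submatrices violating total unimodularity interact with each other. For two nonzeros per row, this interaction takes the form of a bounded odd cycle packing number~\cite{FJWY}. We do not know a comparable description for the matrices of Theorem~\ref{thm:main}.

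\end{document}
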